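# A short proof of the dynamical universal approximation theorem, and a hypothesis it cannot do without

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotskoff and Vanden-Eijnden argued that a wide network, trained by gradient descent from a smooth initial density of full support, converges to its target, and that the limits of large width and long time commute. We give a short proof under one further dynamical hypothesis: the output of the infinitely wide network has some limit, weakly or almost everywhere. The proof uses a closed equation for the residual and needs no metric on probability measures. We do not prove the unconditional statement, because it is false. We construct a smooth kernel on the circle and a smooth, almost everywhere positive initial density for which the error never falls below one.

## 1 Introduction

Universal approximation theorems [1] provide good parameters for a network, but do not say that training finds them. The main theorem of Rotskoff and Vanden-Eijnden [2, Proposition 3.1] makes this stronger claim. It asserts that the network $f_n(t)$ of width $n$ has a deterministic limit $f_0(t)$, that $f_0(t)$ tends to the target $f$, and that the two limits commute. The derivation there and in the longer version [3] is formal.

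Rigorous limits on bounded time intervals appear in [4, 5, 6]. For long times, Chizat and Bach [4] proved optimality provided that the parameter distribution converges. Wojtowytsch [7] showed for ReLU networks that weak convergence of the output suffices. The most elementary treatment we know is that of Petit, Poon and Peyré [8], who assume convergence in the Wasserstein metric $W_2$. These three works also require regular values, as in Sard's theorem. Glasgow and Bruna [9] obtain rates that are uniform in time by assuming that the loss decays fast enough.

**The residual as the unknown**—The mean field dynamics is constructed in [4] through gradient flows in metric spaces, and in [8] through Dobrushin estimates with control of sub-Gaussian tails. We solve instead for the residual $f-f_0$. One Grönwall estimate then gives existence, uniqueness and the Law of Large Numbers (LLN), with no truncation of the weights. This is the main simplification. The comparison with independent particles is classical [10].

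**Convergence at long times**—A single identity for the second moment both excludes a wrong limit and turns weak convergence into strong convergence. This use of the second moment is adapted from [7]. The invariant set in our argument, and the use of monotonicity to exchange the limits, come from [4].

**Necessity of the hypothesis**—Whether the convergence assumption can be dropped is left open in [4, 7, 8]. We show that it cannot be dropped for general smooth kernels. To our knowledge the example is new. It borrows from the classical spiralling gradient flows [11] the idea of long motions that cost little energy.

**Assumptions and scope**—As in [3], the parameter manifold is compact and the initial weights have exponential moments. We require more than the one derivative of the kernel assumed there. The works [4, 7, 8] also treat unbounded domains and other losses, which we do not. For stochastic gradient descent we prove only the order of limits $n\to\infty$, then $t\to\infty$.

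## 2 Particles driven by a residual

Let $H=L^2(\Omega,\mu)$, with $\Omega\subset\mathbb R^d$ compact, and let $f\in H$. Writing $\varphi(y)$ for the function $\varphi(\cdot,y)$, the network is

$$f_n=\frac1n\sum_{i=1}^n c_i\varphi(y_i),\qquad z_i=(c_i,y_i)\in\mathbb R\times D.$$

We assume the following throughout.

- $D\subset\mathbb R^N$ is a compact smooth manifold without boundary, and $\varphi:D\to H$ is of class $C^{\max(2,\dim D)}$.
- The kernel is discriminating: if $\langle h,\varphi(y)\rangle=0$ for all $y$, then $h=0$.
- The initial parameters are independent with law $\rho_{\rm in}$. This law has full support, and $\int e^{b|c|}d\rho_{\rm in}<\infty$ for every $b$.

Given any continuous path $r(t)$ in $H$, let $Z=(C,Y)$ solve

$$\dot C=u_t(Y),\qquad \dot Y=C\,\nabla u_t(Y),\qquad u_t(y)=\langle r(t),\varphi(y)\rangle, \tag{1}$$

with $Z(0)=z=(c,y)$. Since $\dot C$ is bounded on bounded time intervals, solutions are global and $z\mapsto Z(t)$ is a homeomorphism. Put $\Phi_t(z;r)=C(t)\varphi(Y(t))$. For a finite measure $\rho$ with all exponential moments in $c$, consider the equation

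$$r(t)=f-\int\Phi_t(z;r)\,\rho(dz). \tag{2}$$

For $\rho=\frac1n\sum_i\delta_{z_i}$, this is the gradient descent of [2], and the solution is $r_n=f-f_n$. For $\rho=\rho_{\rm in}$, we write the solution as $r_0=f-f_0$. The law of $Z(t)$ then solves the nonlinear Liouville equation of [2], whose characteristics are (1). Differentiating (2) gives the evolution equation for $f_0$ in [2].

Take two paths $r,\tilde r$ bounded by $R$ on $[0,T]$, and two kernels $\varphi,\tilde\varphi$ bounded by $R$ in $C^2$. (Only the counterexample needs two kernels.) Since $|C|\le|c|+R^2T$, the vector field in (1) is Lipschitz in the position, the path and the kernel, with constant $O(1+|c|)$. Grönwall's inequality gives, for $t\le T$ and some $K=K(R,T,D)$,

$$|Z(t)-\tilde Z(t)|+\|\Phi_t(z;r)-\tilde\Phi_t(z;\tilde r)\|\le e^{K(1+|c|)}\Big(\|\varphi-\tilde\varphi\|_{C^1}+\int_0^t\|r-\tilde r\|\,ds\Big). \tag{3}$$

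The prefactor is integrable, which is all that we need.

**Proposition 2.1 (Stability)** *Equation (2) has a unique solution, and $\|r(t)\|$ is nonincreasing. Two solutions with data $(f,\varphi,\rho)$ and $(\tilde f,\tilde\varphi,\tilde\rho)$, bounded as above, satisfy*

$$\sup_{t\le T}\|r-\tilde r\|\le e^{\Lambda T}\Big(\|f-\tilde f\|+\Lambda\|\varphi-\tilde\varphi\|_{C^1}+\sup_{t\le T}\Big\|\int\Phi_t(z;r)\,(\rho-\tilde\rho)(dz)\Big\|\Big), \tag{4}$$

*where $\Lambda=\int e^{K(1+|c|)}d\tilde\rho$.*

*Proof.* Subtract the two equations, insert (3) and apply Grönwall's inequality. This gives (4) and uniqueness.

For existence, take $R$ larger than $\|\varphi\|_{C^2}$ and $\|f-\int c\varphi\,d\rho\|$. On the right of (2), replace $r(t)$ by its projection $\lambda(t)r(t)$, $0<\lambda\le1$, onto the ball of radius $R$. The projection is 1-Lipschitz, so Picard iteration converges in $C([0,T];H)$ by (3). The fixed point satisfies

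$$\frac{d}{dt}\,\frac12\|r\|^2=-\lambda\int\big(u_t(Y)^2+C^2|\nabla u_t(Y)|^2\big)\,d\rho\le0.$$

Hence the projection never acts. ∎

## 3 Gradient descent

### 3.1 Law of large numbers

The theorem follows in three steps.

**Large width.** The paths $\Phi_\cdot(z_i;r_0)$ are independent, identically distributed and integrable in the separable Banach space $C([0,T];H)$. Averages of such variables converge almost surely to their mean [12, Corollary 7.10]. In particular $r_n(0)\to r_0(0)$, so by monotonicity one deterministic $R$ bounds $r_0$ and, for large $n$, $r_n$. Apply (4) with $\rho=\rho_{\rm in}$ and $\tilde\rho=\frac1n\sum_i\delta_{z_i}$. The bracket tends to zero, and $\Lambda$ converges by the scalar strong law. Thus $r_n\to r_0$ uniformly on $[0,T]$, almost surely.

**Long time.** Suppose that $r_0(t)$ converges weakly to some $r_*$. Since $r_0$ is bounded in $L^2$, this includes the case of convergence almost everywhere. Let $L=\lim_t\|r_0(t)\|$ and $V(t)=\frac12\int C(t)^2d\rho_{\rm in}$. By (1) and (2),

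$$\dot V=\langle r_0,f-r_0\rangle\longrightarrow\langle r_*,f\rangle-L^2. \tag{5}$$

Hence $V=O(t)$. Since $V\ge0$, we also get $L^2\le\langle r_*,f\rangle$. To prove $L=0$, it therefore suffices to show that $r_*=0$.

Suppose not, and let $g=\langle r_*,\varphi\rangle$. Then $\max\sigma g>0$ for some sign $\sigma$. The kernel and its first derivatives have compact range in $H$, so $u_t\to g$ in $C^1(D)$. By Sard's theorem [13], the critical values of a real $C^k$ function on a manifold of dimension at most $k$ form a null set. Choose a noncritical value $\eta\in(0,\max\sigma g)$ of $\sigma g$. For all $t$ beyond some $t_0$,

$$\sigma u_t\ge\eta/2\ \text{ on }\{\sigma g\ge\eta\},\qquad \nabla u_t\cdot\nabla g>0\ \text{ on }\{\sigma g=\eta\}. \tag{6}$$

While (6) holds, no particle leaves the nonempty open set

$$E^\sigma_\eta=\{(c,y):\sigma c>0,\ \sigma g(y)>\eta\}.$$

Indeed, $\sigma\dot C\ge\eta/2$ inside this set, and at a first exit we would have $\frac{d}{dt}\sigma g(Y)=\sigma C\,\nabla u_t\cdot\nabla g>0$. By full support, a positive mass of particles lies in $E^\sigma_\eta$ at time $t_0$. Their weights grow linearly, so $V$ grows quadratically. This contradicts $V=O(t)$.

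**Exchange of limits.** By monotonicity and the first step,

$$\sup_{t\ge T}\|r_n(t)\|=\|r_n(T)\|\longrightarrow\|r_0(T)\|\qquad(n\to\infty).$$

By the second step, the right side tends to zero as $T\to\infty$. We have proved:

**Proposition 3.1 (LLN and universal approximation)** *Almost surely, for every $T<\infty$,*

$$\lim_{n\to\infty}\ \sup_{t\le T}\|f_n(t)-f_0(t)\|=0. \tag{7}$$

*If $f_0(t)$ has a limit as $t\to\infty$, weakly in $H$ or almost everywhere, then that limit is $f$ and $\|f_0(t)-f\|\to0$. In that case (7) holds with $T=\infty$, and almost surely*

$$\lim_{n\to\infty}\lim_{t\to\infty}\|f_n(t)-f\|=\lim_{t\to\infty}\lim_{n\to\infty}\|f_n(t)-f\|=0.$$

Thus the identity $\lim_t f_0(t)=f$ of [2] holds whenever its left side exists. The hypothesis is necessary for the conclusion, and it is implied by $W_2$ convergence of the parameter distribution.

### 3.2 The asymptotic error

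A further claim in [2, Supplement, Proposition 3.1] is that $n^\xi(f_n(a_n)-f)\to0$ for all $\xi<1$ whenever $a_n/\log n\to\infty$. Read in the norm of $H$, this cannot hold for all targets when $\dim H=\infty$.

To see this, let $Q$ be the closed convex hull of $\pm\varphi(D)$, which is compact. By (1), $\frac1n\sum_i|C_i(t)|=O(1+t)$ almost surely, uniformly in $n$. Hence $f_n(\log^2n)\in(\log^3n)Q$ for large $n$. The claim would then give

$$\operatorname{dist}\big(f,(\log^3n)Q\big)\le n^{-1/2}\qquad\text{for all }n\ge n_0.$$

For each $n_0$, such targets form a closed and totally bounded set. By Baire's theorem, countably many compact sets cannot cover $H$.

## 4 Stochastic gradient descent

Assume in this section that $\mu$ is a probability measure, and that $\varphi(x,y)$ and $\nabla_y\varphi(x,y)$ are bounded. The model of stochastic gradient descent in [2] adds a term $\sqrt\theta\,dB_i$ to (1), with $\theta=an^{-2\alpha}$ and $a,\alpha>0$. Here $B_i$ is a continuous local martingale whose covariance is that of a one-sample gradient. Its quadratic variation therefore grows at rate $O((1+C_i^2)\|r_n\|^2)$. If $D$ is curved, we include the Itô drift that keeps $Y_i$ on $D$, which obeys the same bound multiplied by $\theta$.

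Let $\xi_i(t)$ be the time integral of these added terms. Fix $T$ and a large $R>\|r_0(0)\|$. Stop the process when $\|r_n\|\ge R$ or when some $|\xi_i|\ge n^{-\alpha/2}$.

By the exponential moments and Borel–Cantelli, $\max_{i\le n}|c_i|\le\log n$ for all large $n$. On this event, up to the stop, the drift and quadratic variation of each $\xi_i$ are $O(n^{-2\alpha}\log^2n)$. A continuous local martingale $M$ with $M_0=0$ and quadratic variation at most $v$ satisfies $\mathbb P(\sup|M|\ge x)\le2e^{-x^2/(2v)}$ [14, Chapter IV]. So the probability of this event together with a stop of the second kind by time $T$ is at most

$$Kn\exp\big(-n^\alpha/(K\log^2n)\big).$$

This is summable, so almost surely there is no such stop for large $n$.

Up to the stop, the forcing $\xi_i$ adds $n^{-\alpha/2}$ to the bracket in (3), and hence $\Lambda n^{-\alpha/2}$ to the bracket in (4). Thus $r_n-r_0\to0$ uniformly up to that time, which also excludes a stop of the first kind. This proves:

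**Proposition 4.1 (LLN with sampling noise)** *Solutions of the stochastic dynamics satisfy (7) almost surely, with the same $f_0$. If $f_0(t)$ has a limit as in Proposition 3.1, then $\lim_{t\to\infty}\lim_{n\to\infty}f_n(t)=f$ in $H$.*

## 5 A network that never reaches its target

The invariant set of Section 3.1 can be destroyed if the residual keeps moving. We arrange for a very light group of particles to build up a large weight slowly, and then to turn the residual through a full circle at almost no cost in loss. This rotation sweeps escaping particles into traps. Repeating it with ever lighter groups leads to the following result, proved in the supplementary material.

**Proposition 5.1 (Failure of unconditional convergence)** *Let $\Omega=[0,1]$ with Lebesgue measure, and let $D$ be a circle. There are a $C^\infty$ discriminating kernel, a $C^\infty$ target, and a $C^\infty$ probability density $\rho_{\rm in}$, positive almost everywhere and with $\int e^{c^2}d\rho_{\rm in}<\infty$, such that*

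$$\|f_0(t)-f\|\ge1\qquad\text{for all }t\ge0.$$

By Proposition 3.1, this $f_0(t)$ has no limit, either weakly or almost everywhere.

The density is smooth with full support, which is the hypothesis in the supplement of [2]. After a change on a null set, it instead satisfies the condition $\rho_{\rm in}>0$ of the main text. We do not obtain a density that is both continuous and everywhere positive.

## 6 Conclusions and open questions

For smooth kernels on compact manifolds, the dynamical universal approximation theorem holds exactly when the mean field output converges. Its proof needs only the estimate (3), the identity (5) and one invariant set.

We do not know whether convergence is automatic for continuous, everywhere positive densities, or for particular kernels such as sigmoids. We also leave open the reverse order of limits for stochastic gradient descent, where the loss is not monotone.

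# Supplementary material: proof of Proposition 5.1

We build a sequence of systems, each with $\|r(t)\|\ge1$ for all $t$, whose initial densities fill out $\mathbb R\times D$. We then pass to the limit using (4).

## S1 Cells and traps

Use the cosine basis to identify $H$ with the real Hilbert space $\mathbb C\oplus\ell^2$, and let $e_1,e_2,\dots$ be the basis of $\ell^2$. Choose disjoint open arcs $A_0,A_1,\dots$ that cover $D$ up to a countable set. Fix a smooth function $\Psi$ on $[0,2\pi]$ that equals $1$ on $[0,1]$, equals $2$ on $[2\pi-1,2\pi]$, and has $\Psi'>0$ in between.

In each $A_j$ with $j\ge1$, fix the following objects. We omit the index $j$ when discussing a single arc.

- An interval $J=[y_-,y_+]$, and a smooth cutoff $0\le\chi\le1$ with compact support in $A_j$ that equals $1$ near $J$.
- A smooth function $\omega$ that equals $0$ to the left of $J$ and $2\pi$ to its right. It has $\omega'>0$ inside $J$, and is convex near $y_-$ and concave near $y_+$.

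A *cell* with parameters $\epsilon,a>0$, $0<\delta<1/10$ and $s=\pm1$ is the kernel on $A_j$ given by

$$\varphi=\epsilon\big(\gamma(\omega)+a\chi\Psi(\omega)e_j\big),\qquad\gamma(\omega)=e^{is\delta}(1-e^{is\omega})\in\mathbb C.$$

A *system with $k$ cells* has cells on $A_1,\dots,A_k$, kernel zero elsewhere, and target $1+\sum_{j\le k}2a_je_j$, where $1\in\mathbb C$. Its initial measure $\rho$ is finite, gives positive mass $m_j$ to each $\mathbb R\times J_j$, and has compact support in

$$X_k=\mathbb R\times\bigcup_{1\le j\le k}(A_j\setminus\partial J_j).$$

We also follow solutions of (1) that start outside the support of $\rho$. No particle crosses an endpoint of $J_j$ or $A_j$, because $\varphi'$ vanishes there.

Write $r=p+\sum_jq_je_j$ with $p\in\mathbb C$, and put $\kappa=\epsilon a$. On $J$,

$$u=v+\kappa q\Psi,\qquad v=\epsilon\langle p,\gamma\rangle,\qquad\partial_\omega v=\epsilon|p|\sin(\omega+\delta-s\arg p). \tag{S1}$$

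The two *traps* in $\mathbb R\times J$ are $\{c<0,\ \omega<\delta/4\}$ and $\{c>0,\ \omega>2\pi-\delta/4\}$. If $|p-1|\le\delta/10$, then in both ranges of $\omega$,

$$\partial_\omega v\ge\epsilon\delta/3,\qquad u'=v',\qquad|v|\le Kv'. \tag{S2}$$

Primes on $u,v,\omega$ denote derivatives in $y$. The last inequality holds because $v$ vanishes at $y_\pm$, while convexity and concavity give $\min(\omega,2\pi-\omega)=O(\omega')$. The constant $K$ depends on the cell but not on $\epsilon$.

Let $S\subset X_k$ be a compact set containing $\operatorname{supp}\rho$. We call $S$ *settled* at time $T$ if, at that time, all particles started in $S\cap(\mathbb R\times J_j)$ lie in traps for every $j$, and

$$\frac{10Kd}{c_*}+\frac{2|q|}{\kappa m}<\frac{c_*}2\quad\text{in every cell},\qquad B:=\int|C|\,|\varphi_{\mathbb C}(Y)|\,d\rho<\frac{\min_j\delta_j}{20}. \tag{S3}$$

Here $c_*$ is the minimum of $|C|$ over these particles in the cell, $d$ is their maximum distance to the endpoint of their trap, and $\varphi_{\mathbb C}$ is the component of $\varphi$ in $\mathbb C$. Note that $|p-1|\le B$.

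**Lemma S1** *Suppose that $S$ is settled at time $T$. Afterwards the trapped particles stay trapped, their weights change by less than $c_*(T)/2$, and $B\le2B(T)$. In every cell $d\to0$, $q\to0$ and $\int^\infty|q|\,dt<\infty$. Consequently $S$ is settled at all large times, and $\|r(t)\|\ge1$ for all $t$.*

*Proof.* Evaluate $c_*$ and $d$ at time $T$. As long as $|p-1|\le\delta/10$ and $|C|\ge c_*/2$, the equation $\dot Y=Cv'$ moves each trapped particle toward its endpoint. Thus $\int|v(Y)|\,dt\le2Kd/c_*$ by (S2).

The function $\Psi$ is constant on each trap, and $\varphi$ is parallel to $e_j$ on $A_j\setminus J$. Differentiating (2) therefore gives

$$\dot q=-\lambda(t)q-\kappa\int_{\mathbb R\times J}(\Psi v)(Y)\,d\rho,\qquad\lambda(t)\ge\kappa^2m. \tag{S4}$$

It follows that $\kappa^2m\int|q|\,dt\le|q(T)|+4\kappa mKd/c_*$, and hence

$$\int|\dot C|\,dt\le\frac{10Kd}{c_*}+\frac{2|q(T)|}{\kappa m}<\frac{c_*}2.$$

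Also $|\gamma|$ decreases along trapped trajectories, so $|p-1|\le B\le2B(T)<\min_j\delta_j/10$. Neither provisional bound can therefore fail.

Each trapped particle has speed at least $c_*\epsilon\delta\,\omega'(Y)/6$. Thus $d(t)\to0$ and $B(t)\to0$. The forcing in (S4) is $O(d(t))$, so $q\to0$. Finally, $r\to1$ and $\|r\|$ is nonincreasing. ∎

Within a cell, this proof uses the rest of the system only through the bound $|p-1|\le\delta/10$. Its estimates and decay rates are uniform over such paths $p$, and over small changes of the state at time $T$. The weights of particles from $S$ outside $J$ also stay bounded, since for them $|\dot C|\le2\kappa|q|$.

## S2 The remaining particles

In a system with a settled set, $u_t\to g=\langle1,\varphi\rangle$ in $C^1$. On $J$ we have $g=\epsilon(\cos\delta-\cos(\omega+\delta))$.

Call a particle in $\mathbb R\times J$ *captured* if $C\to c_\infty\ne0$ and $Y\to y_{\operatorname{sign}c_\infty}$. Say that it *escapes with sign $\sigma$* if, for some $\eta>0$, it lies in $E^\sigma_\eta$ at all large times.

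**Lemma S2** *Lebesgue almost every particle in $\mathbb R\times J$ is captured or escapes.*

*Proof.* Consider a particle in the interior of $J$ that does not escape. Fix $\sigma$ and a small $\eta>0$, so that (6) holds for $t\ge t_0$.

Suppose that $\sigma g(Y)>\eta$ at arbitrarily late times. At those times $\sigma C<0$, since otherwise the particle would enter $E^\sigma_\eta$ and stay there. By (6), the set $\{\sigma c<0,\ \sigma g>\eta\}$ is invariant backward in time, down to $t_0$. The particle then lies in this set for all $t\ge t_0$, which contradicts $\sigma\dot C\ge\eta/2$. Hence $g(Y)\to0$, and $Y$ tends to one of the three zeros of $g$, at $\omega=0$, $2\pi-2\delta$ and $2\pi$.

Near each zero $\Psi$ is constant. At late times $u'=v'$ has a fixed strict sign there, in the interior of $J$, and $|v|\le K'|v'|$. On a late time interval where $|C|\ge\beta>0$, the position $Y$ is therefore monotone, and

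$$\int|\dot C|\,dt\le K'|\Delta Y|/\beta+2\kappa\int|q|\,dt.$$

The right side tends to zero as the start of the interval tends to infinity. So $C$ has a finite limit $c_\infty$. If $c_\infty\ne0$, then $Y$ cannot tend to the middle zero, where $g'\neq0$. Near the endpoints, $\dot Y$ has the sign of $c_\infty$. The particle is thus captured.

It remains to show that the case $c_\infty=0$ is negligible. By countability, we may fix a time $T$, a sign $\sigma$ and an interval $I$ with $\sigma u_t'>0$ on $I$ for $t\ge T$. Consider the states at time $T$ whose trajectories stay in $I$ and have $C\to0$. Suppose that two of them have $Y_1=Y_2$ and $C_2>C_1$. The differences $x=C_2-C_1$ and $h=\sigma(Y_2-Y_1)$ solve a linear system

$$\dot x=b_1(t)h,\qquad\dot h=b_2(t)x+b_3(t)h,\qquad b_1,b_2>0.$$

While $x>0$ we have $h\ge0$. So $x$ is nondecreasing and cannot tend to zero, a contradiction. Each line $y=\text{const}$ thus contains at most one such state. By Fubini these states form a null set, and so does their preimage under the flow, which is a diffeomorphism. ∎

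## S3 One rotation of the residual

**Lemma S3** *Let $S$ be settled in a system with $k$ cells, and let $s=\pm1$ and $a>0$. Let $F\subset X_k$ be compact, possibly empty. Suppose that, for some $\eta>0$ and from some common time on, every particle from $F$ lies in $E_\eta^{ss_j}$, where $j$ is its cell.*

*Then there is $\delta$ such that the following holds for all small $\epsilon$. One can add a cell on $A_{k+1}$ with parameters $(\epsilon,a,\delta,s)$, and an atom of mass $\epsilon$ at a point $z_*=(k+1,y_*)$ with $y_*$ inside $J_{k+1}$, so that $S\cup F\cup\{z_*\}$ is settled at some time.*

*Proof.* Symbols without an index refer to the new cell and the atom. Put $w=\epsilon^2C$. The atom contributes $w(\gamma+a\Psi e_{k+1})$ to the network, so $q=a(2-w\Psi)$ and

$$\begin{aligned}\dot w&=\epsilon^3\big[\langle p,\gamma\rangle+a^2(2-w\Psi)\Psi\big],\\ \dot\omega&=\epsilon^{-1}w\,\omega'(Y)^2\big[\langle p,\gamma'\rangle+a^2(2-w\Psi)\Psi'\big].\end{aligned} \tag{S5}$$

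Moreover $|p-1+w\gamma|\le B_{\rm old}$, where $B_{\rm old}$ is the part of $B$ due to the old cells.

*Choice of constants.* When $w=1$ and $p=1-\gamma$, the second bracket in (S5) equals

$$G(\omega)=2\sin(\delta/2)\cos(\omega+\delta/2)+a^2(2-\Psi)\Psi'.$$

The first term is positive within distance $1.2$ of $0$ and $2\pi$. Elsewhere it is $O(\delta)$, while the second term has a positive minimum there. Fix $\delta<\frac1{10}\min(1,\delta_1,\dots,\delta_k)$ so that $G>0$ on $[0,2\pi]$.

Decrease $\eta$ so that $\pm\eta$ are noncritical values of the old $g$. Then fix $0<\zeta<\delta/100$ so small that in each old cell:

1. condition (6) holds for both signs whenever $|p-1|\le3\zeta$ and $|q_j|\le\zeta$;
2. $|g|<\eta$ wherever $\omega_j$ is within $\zeta$ of $0$ or $2\pi$;
3. the first inequality of (S3) holds whenever $|q_j|\le\zeta$, all the angles are within $\zeta$ of their endpoints, and $c_*$ is at least one fifth of its value at the given settling time.

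By Lemma S1, we can choose a late time $T$ at which $S$ is settled, $B<\zeta$, and the particles from $F$ are in their escape sets. We also require $d_j$ and $q_j$ to be so small that (S4) keeps $|q_j|<\zeta$ afterwards.

Now let $\epsilon\to0$, with all other constants fixed. By (3) and (4), these properties of the old cells at time $T$ persist in the enlarged system, uniformly in $y_*$. Here we use that the new target component is orthogonal to the old kernel. At time $T$, the atom has $0<w=O(\epsilon^2)$ and has moved by $O(\epsilon)$.

*Growth of the weight.* Take $y_*\in J$ with $\omega(y_*)\in[0,\zeta/2]$. Let $\tau$ be the first time after $T$ at which $w=1$ or $\omega=\zeta$. Until then $|w\gamma|\le\zeta$, so the proof of Lemma S1 applies to the old cells with

$$|p-1|\le2B_{\rm old}(T)+\zeta\le3\zeta.$$

At the atom, $\Psi=1$, and (S2) gives $\langle p,\gamma'\rangle\ge\delta/3$ and $\langle p,\gamma\rangle\ge0$. Hence

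$$\dot w\asymp\epsilon^3,\qquad\dot\omega\ge\delta w\,\omega'(Y)^2/(3\epsilon).$$

So $\tau$ is finite, and either threshold is crossed transversally.

The values of $y_*$ for which only $w=1$ holds at $\tau$ therefore form a relatively open set. So do those for which only $\omega=\zeta$ holds. The first set contains $y_-$. The second contains the point with $\omega(y_*)=\zeta/2$, because along that trajectory $d\omega/dw\gtrsim\epsilon^{-4}w$. By connectedness, some interior $y_*$ gives both $w(\tau)=1$ and $\omega(\tau)=\zeta$. We choose this point.

Then $\tau-T\gtrsim\epsilon^{-3}$. At time $\tau$, the quantities $d_j$ (computed for $S$), $q_j$ and $B_{\rm old}$ are therefore $o(1)$. By property 1, the particles from $F$ are still in their escape sets, and they have $|C|\gtrsim\epsilon^{-3}$.

*The rotation.* The residual is bounded uniformly in $\epsilon$. So during $[\tau,\tau+\sqrt\epsilon]$ every weight changes by $o(1)$. The particles from $S$ have bounded weights, and thus move by $o(1)$. The estimates on $d_j$, $q_j$, $B_{\rm old}$ and the weights persist, and

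$$w=1+o(1),\qquad p=1-\gamma(\omega)+o(1).$$

Since $G>0$, equation (S5) gives $\dot\omega\asymp\epsilon^{-1}$ until $\omega$ reaches $2\pi-\zeta$, at a time $\tau'=\tau+O(\epsilon)$. Throughout this passage, $|p-e^{is\omega}|\le2\delta+o(1)$.

Consider a particle from $F$ in cell $j$, with angle $\omega_j$ and sign $\sigma=ss_j$. Define a moving barrier by $b=\omega$ if $\sigma=1$, and by $b=2\pi-\omega$ if $\sigma=-1$. By property 2, $\sigma(\omega_j-b)>0$ at time $\tau$. At a contact $\omega_j=b$, formula (S1) would give

$$\partial_{\omega_j}u\ge\epsilon_j\big(\sin\delta_j-2\delta-o(1)\big)\ge\epsilon_j\delta_j/2.$$

Since $b\in[\zeta,2\pi-\zeta]$, the derivative $\omega_j'$ is bounded below at such a contact. Therefore

$$\sigma\dot\omega_j=|C|\,(\omega_j')^2\,\partial_{\omega_j}u\gtrsim\epsilon^{-3},$$

whereas $|\dot b|=O(\epsilon^{-1})$. So no first contact occurs. At time $\tau'$, the particle is in a trap, within angle $\zeta$ of its endpoint.

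It remains to check (S3) at time $\tau'$. In the old cells, the first inequality follows from property 3. In the new cell, the atom is in a trap, with $c_*\sim\epsilon^{-2}$, $\kappa m=a\epsilon^2$ and $q=2a(1-w)=o(1)$. The left side of that inequality is thus $o(\epsilon^{-2})$, as required. Finally, $B\le\zeta+o(1)<\delta/20$. ∎

## S4 Passage to full support

Fix a probability measure $\nu$ on $\mathbb R\times D$ that is equivalent to Lebesgue measure. Start with no cells, target $1$ and density $\rho^0=0$. Suppose that we have a system with $k$ cells and a smooth density $\rho^k$ whose support is settled. Let

$$U_k=\{z\in X_k:\rho^k(z)=0\}.$$

By Lemma S2, up to a null set, $U_k$ splits into three classes:

- particles that are captured or lie outside the intervals $J_j$;
- particles that escape with sign $s_j$, where $j$ is their cell;
- particles that escape with sign $-s_j$.

One class has measure at least $\nu(U_k)/3$. By Egorov's theorem and inner regularity, it contains a compact set $F$ with $\nu(F)\ge\nu(U_k)/4$ on which the defining behaviour is uniform.

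For the first class, $\operatorname{supp}\rho^k\cup F$ is settled at large times, and we apply Lemma S3 to this set with no escaping particles. For the other two classes, we apply Lemma S3 to $\operatorname{supp}\rho^k$ and $F$, with $s=1$ or $s=-1$ respectively. In each case take $a=2^{-k}$. Take $\epsilon$ so small that the new piece of the kernel has $C^k(\Omega\times D)$ norm at most $2^{-k}$, and that $\epsilon e^{(k+2)^2}\le2^{-k-3}$.

Being settled at a given time is defined by strict inequalities. By (3), (4) and continuity of the flow, it survives the following three changes if they are small enough:

- enlarge the settled set to a compact neighbourhood in $X_{k+1}$;
- spread the atom into a narrow smooth bump in that neighbourhood;
- add a small smooth nonnegative density, supported in that neighbourhood and positive on $F$.

Choose the last density with $C^k$ norm and integral against $e^{c^2}$ both at most $2^{-k-3}$. We obtain a smooth density $\rho^{k+1}\ge\rho^k$ with settled support, and

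$$\nu(U_{k+1})\le\tfrac34\nu(U_k)+\nu(\mathbb R\times A_{k+1}).$$

Hence $\nu(U_k)\to0$.

The kernels and targets converge in $C^\infty$. The bumps lie near $c=k+1$, so they form a locally finite family. The limit $\rho^\infty$ of the densities is therefore smooth. It is positive almost everywhere outside $\mathbb R\times A_0$, and $\int e^{c^2}d\rho^\infty\le1/2$.

Put the missing mass on $\mathbb R\times A_0$, using a smooth density that is positive there and integrates $e^{c^2}$. This defines $\rho_{\rm in}$. It does not affect the residual, because $\varphi=0$ on $A_0$.

The limiting kernel is discriminating. Its value at the left endpoint of $J_j$ is a nonzero multiple of $e_j$, and the values of $\gamma$ span $\mathbb C$ over $\mathbb R$.

By Lemma S1, every system in the sequence has $\|r(t)\|\ge1$ for all $t$. By (4), these residuals converge on bounded time intervals to the residual of the limiting system. Thus $\|f_0(t)-f\|\ge1$ for all $t\ge0$. ∎
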